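# Tight Latency Bounds for Backward Stable Triangular Solvers That Do Not Branch on the Right Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverting diagonal blocks lets a parallel triangular solve (TRSM) send far fewer messages than substitution. We determine how much of this saving is compatible with backward stability. We use the standard $(1+\delta)$ rounding model and consider all algorithms whose control flow may depend on the $n\times n$ triangular matrix, but not on the right hand sides. Suppose that such an algorithm keeps the componentwise backward error below some constant less than one, at any precision. We prove that it must perform a chain of $n-1$ dependent additions, exactly as substitution does. Its latency $S$ and bandwidth $W$ must satisfy $(S+1)^2(W+\mu)=\Omega(n^2)$, where each processor starts with at most $\mu$ matrix entries. The same bounds hold under normwise backward stability if the algorithm commutes with diagonal scaling. A pipelined substitution shows that the tradeoff is tight. For example, with $n$ right hand sides spread evenly over $p\le n^{3/2}$ processors, a stable algorithm of this kind needs $\Theta(p^{1/3})$ messages to match the bandwidth of matrix multiplication. Selective inversion needs only $O(\log^2p)$.

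## I. Introduction

Dense linear solvers and matrix factorizations rely on the triangular solve with many right hand sides (TRSM),

$$L\cdot X=B,$$

where $L\in\mathbb R^{n\times n}$ is lower triangular and $B,X\in\mathbb R^{n\times k}$. Substitution solves this problem with a small componentwise backward error on every input, but its long chain of dependencies makes it expensive to synchronize.

Wicky, Solomonik and Hoefler [1] shorten the chain by inverting diagonal blocks of $L$. On $p$ processors, with $k\le n\le k\sqrt p$, they lower the latency from $O((np/k)^{2/3}\log p)$ to $O(\log^2p+\sqrt{n/k}\,\log p)$, at the bandwidth cost of matrix multiplication. They appeal to the stability of triangular inversion to argue that stability is retained. However, multiplying by an inverse need not be backward stable, even when the inverse is exact. One may hope to repair this with extra precision, a fixed number of refinement steps, or block sizes chosen from a condition estimate.

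We show that in the standard rounding model no such repair can keep this latency. Our lower bounds cover every backward stable algorithm that does not branch on $B$. Such an algorithm may use cancellation, division and recomputation, and it need not be exact in exact arithmetic. The proof derives the dependencies of substitution from the error bound alone.

The bounds are tight. For $k\le n\le k\sqrt p$, $p\le k\sqrt n$ and evenly distributed inputs, the optimal latency in this class at the bandwidth of matrix multiplication is

$$\Theta\big((np/k)^{1/3}\big).$$

Of the latency improvement in [1], a factor of $(np/k)^{1/3}\log p$ can therefore be had without inversion. Any further asymptotic improvement within this class gives up backward stability.

## II. Preliminaries

### A. Execution Time Model

A *schedule* assigns to each processor a fixed finite sequence of sends, receives and operations. An operation applies one of $+,-,\times,/$ to two locally available numbers, which may be inputs, real constants or earlier results. Each word of a message carries one such number.

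An *execution path* moves forward on one processor, or from a send to the matching receive. As in [1], [3], the latency $S$, bandwidth $W$ and flop cost $F$ are the largest numbers of messages, words and operations on any execution path. Both sends and receives count. Local memory is unbounded. Initially, each processor holds at most $\mu$ entries of $L$ and at most $\nu$ entries of each column of $B$.

An *algorithm* for given $n,k,p$ is a finite list of schedules, together with a rule that selects one of them. The rule is free of charge. It may depend in any way on $L$ and on the rounding errors, but **not on $B$**. This includes every program of bounded running time whose branches test only quantities computed from $L$. Costs are taken in the worst case.

### B. Rounding Model and Stability

The exact result of each operation is multiplied by $1+\delta$, where $|\delta|\le u$ and $0<u<1$. There is a separate, otherwise arbitrary $\delta$ for each processor and step. Copying and communication are exact. This is the standard model of error analysis [2], in the form called nondeterministic in [4].

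We call an algorithm *stable* if, for some $u$ and $\varepsilon$, it never divides by zero and satisfies one of the following two conditions. The condition must hold for all nonsingular lower triangular $L$, all $B$ and all rounding errors. Here $b$ is any column of $B$, and $\hat x$ is the corresponding column of the output $\hat X$.

**Componentwise stability:** We have $\varepsilon<1$ and

$$|b-L\hat x|\le\varepsilon\,(|L||\hat x|+|b|).\tag{C}$$

**Normwise stability with scale invariance:** We have $\varepsilon<1/3$ and

$$\|b-L\hat x\|\le\varepsilon\,(\|L\|\|\hat x\|+\|b\|).\tag{N}$$

In addition, for positive diagonal $D_1,D_2$ and the same rounding errors, the input $(D_1LD_2,D_1B)$ gives the output $D_2^{-1}\hat X$.

The least $\varepsilon$ in (C) or (N) is the usual componentwise or normwise backward error [2, Ch. 7]. Every vector satisfies (C) with $\varepsilon=1$, so (C) asks only for some nontrivial bound. Substitution, block inversion and a fixed number of refinement steps are all scale invariant, because they only add terms that scale alike.

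### C. Notation

Absolute values and inequalities are entrywise, and $\|\cdot\|$ is the infinity norm. We assume $n\ge7$ and put

$$d=\lfloor (n-3)/4\rfloor .$$

Following [1], $\Pi(i,j,z)$ is a processor in a grid, and $\Pi(i,j,\circ)$ is a line of that grid. For $n\ge k/p$ we define

$$s_*=\min\{(np/k)^{1/3},\sqrt p\},\qquad W_{\rm MM}=nks_*/p .$$

Thus $W_{\rm MM}$ is the bandwidth cost of matrix multiplication used in [1]. It equals $(n^2k/p)^{2/3}$ for $n\le k\sqrt p$, and $nk/\sqrt p$ otherwise.

### D. Previous Work

*1) Parallel Triangular Solvers:* Heath and Romine [5] study pipelined forms of substitution. Irony and Toledo [6] introduced three-dimensional grids for TRSM, and [1] gives the costs quoted above. Tang [7] re-examines the bandwidth analysis of the recursive algorithm in [1]. We use the costs from [1] only for comparison.

*2) Lower Bounds for Substitution:* The closest earlier result is due to Solomonik, Carson, Knight and Demmel [3]. They prove $F\cdot S=\Omega(n^2)$ and $W=\Omega(n)$ for parallelizations of the dependency graph of substitution. Selective inversion has a different graph, so their result does not apply to it. We obtain bounds of the same form without fixing the graph, together with a tradeoff between $W$ and $S$.

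*3) Stability and Parallelism:* Sameh and Brent [8] solve triangular systems in depth $O(\log^2n)$. Demmel [9] collected examples in which faster parallel algorithms are less stable. Error bounds for particular parallel triangular solvers and inversion methods appear in [10]–[12]. These analyses do not give lower bounds for all stable solvers.

The idea that a stability requirement can force a higher cost goes back to Miller [13], who studied the number of multiplications in a matrix product. Demmel, Dumitriu and Holtz [4] treat rounding errors as independent variables to prove that certain polynomials cannot be evaluated accurately. We borrow that viewpoint.

*4) Algebraic Tools:* We use two standard facts. First, a field generated over $K$ by $q$ elements contains at most $q$ elements that are algebraically independent over $K$. Its use in lower bounds is classical [14, Ch. 5].

Second, consider the matrix of sums of path weights in a weighted acyclic graph. If a $q\times q$ minor is nonzero, then $q$ vertex-disjoint paths join its sources to its sinks. This follows from the Lindström–Gessel–Viennot lemma [15].

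## III. Backward Error of Selective Inversion

The instability of multiplying by an inverse is well known [2, §14.1]. We give a small instance in actual binary floating point arithmetic, with unit roundoff $u$ and separately rounded products.

Let $m\ge3$, and let $L$ be the $m\times m$ unit lower bidiagonal matrix with subdiagonal $(1,-2,\dots,-2,-3)$. Recursive inversion computes $L^{-1}$ exactly. Take $b=(1,1+2u,0,\dots,0)^T$.

The computed product $L^{-1}b$ has $\hat x_i=2^{i-1}u$ for $2\le i<m$. In the last row, $3(1+2u)$ rounds to $3+4u$ or $3+8u$. Hence $\hat x_m$ is $2\hat x_{m-1}$ or $4\hat x_{m-1}$, whereas the last equation asks for $3\hat x_{m-1}$.

The componentwise backward error is therefore at least $1/7$. If $2^{m-2}u\ge1$, the normwise backward error is at least $1/18$. In double precision, $m=55$ suffices. After padding with an identity block, the example applies to selective inversion with any block size of at least $m$.

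## IV. Dependency Structure of Stable Solvers

In this section and the next, we fix a stable algorithm. We set all columns of $B$ to zero except the first, which we call $b$.

Let $K_0$ be the field generated over $\mathbb Q$ by the constants in the schedules. Fix rounding errors in $[-u,u]$ that are algebraically independent over $K_0$, and adjoin them to obtain a field $K$. This is possible because $K_0$ is countable. The field $K$ is countable as well.

### A. Linearization

For fixed $L$, the selected schedule computes a rational function $\hat x(b)$ that is regular at $b=0$. Let $M$ be its Jacobian there.

**Lemma 1.** *We have $\hat x(0)=0$, and $M$ has an inverse $N$. There is a constant $C\ge1$, depending only on $\varepsilon$, such that $N_{ij}=0$ when $L_{ij}=0$, and $N_{ij}/L_{ij}\in[1/C,C]$ otherwise.*

*Proof.* Assume (C). For $b=0$, the first nonzero entry of $\hat x$ would violate (C), so $\hat x(0)=0$. Apply (C) to $\tau b$, divide by $\tau$, and let $\tau\downarrow0$. This gives

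$$|b-LMb|\le\varepsilon\,(|L||Mb|+|b|).$$

Thus $Mb=0$ implies $b=0$, and $N$ exists. Taking $b=Ne_j$ gives $|N_{ij}-L_{ij}|\le\varepsilon(|L_{ij}|+|N_{ij}|)$. The claim follows with $C=(1+\varepsilon)/(1-\varepsilon)$.

Assume (N) instead. Scale invariance with $D_1=\tau I=D_2^{-1}$ gives $\hat x(\tau b)=\tau\hat x(b)$, so $\hat x(0)=0$. The same limit shows that $N$ exists and that

$$\|(N-L)x\|\le\varepsilon(\|L\|\|x\|+\|Nx\|)\quad\text{for all }x.$$

Hence $\|N-L\|\le\varepsilon'\|L\|$, where $\varepsilon'=2\varepsilon/(1-\varepsilon)<1$. By scale invariance,

$$\|D_1(N-L)D_2\|\le\varepsilon'\|D_1LD_2\| .$$

Keep $(D_1)_{ii}=(D_2)_{jj}=1$ and let the other diagonal entries tend to zero. We obtain $|N_{ij}-L_{ij}|\le\varepsilon'|L_{ij}|$, so $C=1/(1-\varepsilon')$ works. ∎

This is the only place where stability is used.

### B. A Hard Input

Consider the positions

$$\mathcal P=\{(m+1,m):1\le m<n\}\ \cup\ \{(4a',4a+3):1\le a<a'\le d\}.$$

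Let $L(y)$ have a unit diagonal, entries $y_e$ at the positions $e\in\mathcal P$, and zeros elsewhere. There are $\Theta(n^2)$ parameters. However, each row or column whose index is $1$ or $2$ modulo $4$ has nonzeros only on the diagonal and subdiagonal.

Put $Z=\operatorname{diag}(N)^{-1}N$. By Lemma 1, for positive $y$ the matrix $Z$ has the nonzero pattern of $L(y)$, and $Z_e/y_e\in[C^{-2},C^2]$.

**Lemma 2.** *There are arbitrarily small positive numbers $y_e$, algebraically independent over $K$, for which the entries $Z_e$, $e\in\mathcal P$, are also algebraically independent over $K$.*

*Proof.* Run each schedule symbolically, with $y$ as a vector of indeterminates. When $Z$ is defined, its entries are rational functions of $y$ over $K$. If the entries $Z_e$ satisfy a nonzero polynomial relation over $K$, choose one such polynomial. Let $\Phi\ne0$ be the product of the finitely many chosen polynomials.

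Number the positions $e=1,\dots,|\mathcal P|$, and take an integer $D>\max(1,\deg\Phi)$. Substitute $t^{D^e}\theta_e$ for the $e$th variable of $\Phi$, where $\theta_e\in[C^{-2},2C^2]$. Distinct monomials acquire distinct powers of $t$. For small $t>0$, the lowest power dominates uniformly in $\theta$, so the value is nonzero.

Fix such a $t$, and choose $y_e\in[t^{D^e},2t^{D^e}]$ algebraically independent over $K$. The schedule selected for $L(y)$ then has $\Phi(Z)\ne0$. Since $y$ is algebraically independent, every relation over $K$ among the numerical entries $Z_e$ also holds symbolically. If there were one, this schedule would have contributed a factor to $\Phi$, giving $\Phi(Z)=0$. ∎

From now on, we fix this input $L(y)$ and the schedule selected for it. For $1\le a<a'\le d$, define

$$P_{a'a}=(Z^{-1})_{4a'+1,\,4a+2}=M_{4a'+1,\,4a+2}\,N_{4a+2,\,4a+2}.$$

**Lemma 3.** *The numbers $P_{a'a}$ are algebraically independent over $K$.*

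*Proof.* Obtain $K'$ from $K$ by adjoining all $Z_{m+1,m}$ with $m\not\equiv3\pmod4$. Expanding $Z^{-1}=\sum_{j\ge0}(I-Z)^j$ gives

$$P_{a'a}=-Z_{4a'+1,4a'}\;Z_{4a',4a+3}\;Z_{4a+3,4a+2}+R_{a'a}.$$

The two outer factors are nonzero elements of $K'$. The remainder $R_{a'a}$ is a polynomial over $K'$ in the entries $Z_{4c',4c+3}$ with $a\le c<c'\le a'$ and $c'-c<a'-a$.

By induction on $a'-a$, the field generated over $K'$ by the $\binom d2$ numbers $P_{a'a}$ contains all $\binom d2$ entries $Z_{4a',4a+3}$. These entries are algebraically independent over $K'$ by Lemma 2. Hence so are the generators. ∎

### C. The Dependency Graph

Call an operation *null* if its result at $b=0$ is zero. Write $\sigma_v=1+\delta_v$ for the rounding factor of operation $v$. Let $\lambda_{wv}$ be the partial derivative of the unrounded operation $v$ with respect to its operand $w$, evaluated at $b=0$. If $w$ is used twice, we add the two derivatives.

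Let $K_1$ be the field generated over $K_0$ by $y$ and the rounding factors of the non-null operations. By induction, all values at $b=0$ lie in $K_1$, and hence so do all $\lambda_{wv}$. The factors $\sigma_v$ of the null operations are algebraically independent over $K_1$.

We claim that $\lambda_{wv}=0$ whenever $v$ is null and $w$ is a non-null operation.

- If $v$ is a product, its other factor vanishes at $b=0$.
- If $v$ is a quotient, then $w$ is the denominator and the numerator vanishes at $b=0$.
- If $v=w-w$, the derivative is zero. The operation $w+w$ is not null.
- The case $v=w\pm w'$ or $v=w'\pm w$ with $w'\ne w$ cannot occur. Both operands would be nonzero. The one computed last carries a rounding factor that is transcendental over all earlier data, so they cannot cancel.

Let $G$ be the acyclic graph whose nodes are the inputs $b_j$ and the null operations. It has an edge $w\to v$ of weight $\lambda_{wv}\sigma_v$ whenever $\lambda_{wv}\ne0$. Only additions and subtractions can have two predecessors in $G$. We write $v\prec v'$ if there is a nonempty path from $v$ to $v'$.

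By Lemma 1, the outputs $\hat x_i$ are nodes of $G$. By the claim and the chain rule, $M_{ij}$ is the sum of the weights of the paths from $b_j$ to $\hat x_i$, where weights multiply along a path.

Distinct paths with the same endpoints give distinct monomials in the $\sigma_v$. Consequently, **the path sum between two nodes is nonzero exactly when a path exists.**

### D. Blocks of Rank One

The next lemma shows that a block of rank one survives independent rounding errors only if the computation passes through a bottleneck. The bottleneck may consist of several copies of one operation.

**Lemma 4.** *Let $U$ be a set of inputs and $V$ a set of outputs. Suppose that the submatrix of $M$ with rows $V$ and columns $U$ has rank one and at least two nonzero columns. Then some set $\Gamma$ of operations, all with the same two predecessors in $G$, meets every path from $U$ to $V$.*

*Proof.* Regard the $\sigma_v$ as indeterminates over $K_1$, and introduce a further indeterminate $\sigma_{b_j}$ for each input. Define vectors

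$$f_{b_j}=\begin{cases}\sigma_{b_j}e_j,&b_j\in U,\\0,&b_j\notin U,\end{cases}\qquad f_v=\sigma_v\sum_{w\to v}\lambda_{wv}f_w .$$

Then $f_v\ne0$ exactly when $v$ is reachable from $U$. The vectors of the outputs in $V$ span a line $\ell$ over the field of rational functions, and $\ell$ is not a coordinate axis. Order the nodes topologically. Each $f_v$ is $\sigma_v$ times a vector that involves only the indeterminates of earlier nodes.

Call $v$ a *join* if it has two predecessors with linearly independent vectors. Along a path from $U$, the direction of $f$ can change only at a join. A path from $U$ to $V$ starts on a coordinate axis and ends on $\ell$. It therefore meets the set $\Gamma$ of joins whose vectors lie on $\ell$.

Take $v,\bar v\in\Gamma$, with predecessors $w>w'$ and $\bar w>\bar w'$ in the topological order. We may assume $w\ge\bar w$. Since $f_v$ and $f_{\bar v}$ are parallel,

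$$(\lambda f_w+\lambda'f_{w'})\wedge(\bar\lambda f_{\bar w}+\bar\lambda'f_{\bar w'})=0,$$

with four nonzero coefficients in $K_1$.

If $w>\bar w$, then $\sigma_w$ occurs only in $f_w$. The terms with and without $\sigma_w$ vanish separately, so both $f_w$ and $f_{w'}$ lie on $\ell$. This is impossible for a join. Thus $w=\bar w$, and the same separation gives

$$f_{w'}\wedge f_{\bar w'}=0,\qquad f_w\wedge(\lambda\bar\lambda'f_{\bar w'}-\lambda'\bar\lambda f_{w'})=0 .$$

The vector in parentheses is a multiple of both $f_{w'}$ and $f_w$, so it is zero. If $w'\ne\bar w'$, the indeterminate of the later of these nodes would occur in only one of its two nonzero terms. Hence $w'=\bar w'$. ∎

### E. Stages

For each $2\le m\le n$, we obtain a set $\Gamma_m$ from Lemma 4.

**Case $m\equiv2,3\pmod4$:** Take $U=\{b_{m-1},b_m\}$ and $V=\{\hat x_i:i\ge m\}$. Column $m-1$ of $N$ has two nonzeros, so $MN=I$ gives

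$$M_{i,m-1}N_{m-1,m-1}+M_{i,m}N_{m,m-1}=0\qquad(i\ge m).$$

**Case $m\equiv0,1\pmod4$:** Take $U=\{b_j:j\le m\}$ and $V=\{\hat x_m,\hat x_{m+1}\}$, omitting $\hat x_{m+1}$ if $m=n$. For $m<n$, row $m+1$ of $N$ has two nonzeros, so $NM=I$ gives

$$N_{m+1,m}M_{m,j}+N_{m+1,m+1}M_{m+1,j}=0\qquad(j\le m).$$

In both cases the block has rank one and contains the nonzero entries $M_{m,m-1}$ and $M_{m,m}$. So Lemma 4 applies.

All members of $\Gamma_m$ have the same ancestors, so a path contains at most one of them. Some member lies on a path from $b_m$ to $\hat x_m$. Since $M$ is lower triangular, $b_m$ is the input of largest index among their ancestors. It follows that a path meeting $\Gamma_m$ and $\Gamma_{m'}$, with $m<m'$, meets $\Gamma_m$ strictly first.

For $2\le m<n$, there is a path from $b_m$ to $\hat x_{m+1}$, and it meets both $\Gamma_m$ and $\Gamma_{m+1}$. Let $g_m$ be its node in $\Gamma_m$. Then $g_m$ precedes every member of $\Gamma_{m+1}$. With any $g_n\in\Gamma_n$, we obtain

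$$g_2\prec g_3\prec\dots\prec g_n.\tag{1}$$

Put $h_a=g_{4a+3}$ for $0\le a\le d$. For $1\le a\le d$, define *stage $a$* to be the set of nodes $v$ with $h_{a-1}\prec v\prec h_a$. Call $b_{4a+2}$ *source $a$*, and call $\hat x_{4a+1}$ *sink $a$*.

**Lemma 5.** *Let $a<a'$. Every path from source $a$ to sink $a'$ contains exactly one node of $\Gamma_{4a+2}$ and, later, exactly one node of $\Gamma_{4a'}$. These nodes lie in stages $a$ and $a'$, respectively.*

*Proof.* The path meets $\Gamma_{4a+2}$, $\Gamma_{4a+3}$, $\Gamma_{4a'}$ and $\Gamma_{4a'+1}$, in this order. Its node in $\Gamma_{4a+2}$ follows $g_{4a+1}$ and precedes all of $\Gamma_{4a+3}$, including $h_a$. Its node in $\Gamma_{4a'}$ follows $g_{4a'-1}=h_{a'-1}$ and precedes all of $\Gamma_{4a'+1}$, including $g_{4a'+1}$. Now use (1). ∎

## V. Cost Analysis of Stable Solvers

### A. Local Stages

Call an edge of $G$ *remote* if it joins operations on different processors. Call stage $a$ *local* if no path from $h_{a-1}$ to $h_a$ has a remote edge. A local stage and its two endpoints are then executed by one processor, its *owner*.

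Concatenating paths through the stages gives a path with a remote edge in every nonlocal stage. Each remote edge requires a message of at least one word. So at most $\min(S,W)$ stages are nonlocal.

A *run* is a maximal interval of consecutive local stages. Adjacent local stages share an endpoint, so a run has a single owner. To control paths that skip an endpoint, we refine this notion. Define the *level* of an operation as the largest number of remote edges on a path ending there. Levels are at most $\min(S,W)$ and never decrease along a path.

A *flat run* is a maximal interval of stages $a$ for which $h_{a-1}$ and $h_a$ have equal levels. No path between the two ends of a flat run has a remote edge. Hence all nodes between these ends lie on one processor. There are at most $S+1$ flat runs, and their total length is at least $d-S$.

**Lemma 6.** *Suppose that a flat run has $r$ stages, and that $f$ nodes of $G$ lie strictly between its ends. Then*

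$$\max(r-9,0)^2\le\min\{2(W+\mu),\,4f\}.$$

*Proof.* Let $a<a'$ be stages of the flat run. Using Lemma 5, split each path from source $a$ to sink $a'$ at two nodes: the node $w$ just before $\Gamma_{4a+2}$, and the node $w'$ just before $\Gamma_{4a'}$. There are two choices for each. This gives

$$P_{a'a}=\sum_{w,w'}\xi_{a,w}\;T_{a,a',w,w'}\;\eta_{a',w'} .$$

The factors are as follows.

- $\xi_{a,w}$ is $N_{4a+2,4a+2}$ times the path sum from source $a$ to $w$.
- $T_{a,a',w,w'}$ sums the paths from $w$ to $w'$ whose first edge enters $\Gamma_{4a+2}$.
- $\eta_{a',w'}$ sums the paths from $w'$ to sink $a'$ whose first edge enters $\Gamma_{4a'}$.

Over the whole flat run, there are at most $4r$ numbers $\xi$ and $\eta$.

Every edge used in a factor $T$ enters a node between $h_{a-1}$ and $h_{a'}$. There are at most $2f$ such edges, and their heads are all executed by one processor.

The weights of these edges also lie in the field generated over $K$ by two sets of numbers: the entries of $L$ initially on that processor, and the words it receives when $b=0$. There are at most $\mu+W$ such numbers, since the processor's own instruction sequence is an execution path.

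By Lemma 3, the $\binom r2$ numbers $P_{a'a}$ are algebraically independent over $K$. Therefore

$$\binom r2\le4r+\min\{W+\mu,\,2f\}.$$

This gives $r(r-9)\le\min\{2(W+\mu),4f\}$, which implies the claim. ∎

### B. Latency and Flop Cost

Summing over the flat runs gives

$$\sum\max(r-9,0)\ \ge\ d-10(S+1).\tag{2}$$

**Latency Cost:** By Lemma 6, each of the at most $S+1$ terms in (2) is at most $\sqrt{2(W+\mu)}$. Hence

$$(S+1)\Big(10+\sqrt{2(W+\mu)}\Big)\ge d .$$

**Flop Cost:** One execution path can follow the processor of each flat run from the start of that run to its end, using (1) in between. Thus $F\ge\sum f$. If $S+1\le d/20$, then Lemma 6, (2) and the Cauchy–Schwarz inequality give

$$F\ge\frac{(d/2)^2}{4(S+1)} .$$

If $S+1>d/20$, we use $F\ge n-1\ge4d$, which follows from (1). In both cases, $F(S+1)\ge d^2/16$.

### C. Bandwidth Cost

We use two observations.

**No processor owns more than $\rho=W+\nu+1$ local stages.** Let $J$ be the set of local stages $a<d$ owned by a processor $\pi$. The submatrix of $M$ with sources $a\in J$ and sinks $a+1$ is triangular, with a nonzero diagonal. Hence there are $|J|$ disjoint paths from these sources to these sinks.

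Source $a$ reaches only sinks $a'>a$, so by Lemma 5 each path visits an operation on $\pi$. For each path, $\pi$ must hold its source initially or receive the value of one of its nodes. So $|J|\le\nu+W$.

**A change of owner costs words.** Suppose that $\pi$ owns $q$ local stages, and that all of them precede $q$ local stages which $\pi$ does not own. By Lemma 3, the corresponding $q\times q$ minor is nonzero. So $q$ disjoint paths join the sources of the first group to the sinks of the second.

By Lemma 5, each path visits the first group on $\pi$ and later visits the second group on another processor. Thus $\pi$ sends $q$ distinct results after the start of the first group, and each of these sends leads to the end of the second group. Following $\pi$ to the last of these sends gives an execution path between those two points that carries at least $q$ words.

We now combine the observations. List the local stages in order; there are at least $d-W$ of them. While at least $4\rho$ remain, let $\pi$ be the owner of the first remaining stage. Let $w$ be the least power of two such that $\pi$ owns fewer than $w$ of the first $2w$ remaining stages. Then $w\ge2$, and the first observation gives $w\le2\rho$.

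By minimality, $\pi$ owns at least $w/2$ of the first $w$ stages. It therefore owns fewer than $w/2$ of the next $w$. By the second observation, some execution path across these $2w$ stages carries at least $w/2$ words. Remove these stages and repeat.

The resulting execution paths can be concatenated along (1). Hence $W\ge(d-W-4\rho)/4$, that is,

$$9W+4\nu+4\ge d .$$

### D. Total Cost

We have proved the following.

**Theorem 1.** *In the model of Section II, let an algorithm be stable and not branch on $B$. Let $n\ge7$ and $d=\lfloor(n-3)/4\rfloor$, with $k$ and $p$ arbitrary. Then some execution contains a chain of $n-1$ dependent additions or subtractions, and the costs satisfy*

$$(S+1)\Big(10+\sqrt{2(W+\mu)}\Big)\ge d,\tag{3}$$

$$F\,(S+1)\ge d^2/16,\tag{4}$$

$$9W+4\nu+4\ge d.\tag{5}$$

The chain length is exactly optimal, since column-oriented substitution has no longer chain of additions and subtractions.

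None of the bounds depends on $u$ or $\varepsilon$. An algorithm that violates one of them either divides by zero or has componentwise backward errors arbitrarily close to $1$, at every precision.

Under (C), the proof uses only unit triangular matrices arbitrarily close to the identity. Restricting the inputs to well-conditioned matrices therefore does not help.

## VI. Pipelined Triangular Solver

To show that the bounds are tight, we pipeline block substitution over batches of right hand sides. This is the classical wavefront idea (see [5]), applied on independent layers of a grid. We claim no novelty for the method.

### A. Algorithmic Approach

We use an $s\times s\times(p/s^2)$ grid, where $1\le s\le\min(n,\sqrt p)$. As in [1], we assume the necessary divisibility.

Partition $L$ into blocks $L_{ij}$ of order $n/s$. Give each layer $z$ a total of $s$ batches of columns of $B$, each of width at most $\lceil ks/p\rceil$. We write $B[i,c,z]$ for block row $i$ of batch $c$ on layer $z$.

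---

$X=\textbf{Pipe-TRSM}(L,B,\Pi,s)$

---

**Require:** $L_{ij}$ is spread evenly over $\Pi(i,j,\circ)$, and $\Pi(i,c,z)$ owns $B[i,c,z]$.

1. Allgather each $L_{ij}$ over $\Pi(i,j,\circ)$.
2. For $t=3,\dots,3s$, each $\Pi(i,j,z)$ with $j\le i$ and $1\le c=t-i-j\le s$ does the following.
   - If $j=1$, obtain $R=B[i,c,z]$ from its owner. Otherwise, receive $R$ from $\Pi(i,j-1,z)$.
   - If $j<i$, receive $X[j,c,z]$ from $\Pi(i-1,j,z)$, and send $R-L_{ij}X[j,c,z]$ to $\Pi(i,j+1,z)$.
   - If $j=i$, solve $L_{ii}X[i,c,z]=R$ by substitution, and send the result to $\Pi(i,c,z)$.
   - If $i<s$, send $X[j,c,z]$ to $\Pi(i+1,j,z)$.

**Ensure:** $X$ has the same distribution as $B$.

---

Everything that a processor needs from its two neighbors in round $t$ is produced in round $t-1$.

Each entry of $X$ is computed by the substitution formula, with some order of summation. For any such order, each computed column satisfies $(L+\Delta)\hat x=b$ with $|\Delta|\le\frac{nu}{1-nu}|L|$ [2, Thm. 8.5]. Thus (C) holds when $nu<1/2$.

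### B. Cost Analysis

The allgather takes $O(\log p)$ messages and $O(n^2/s^2)$ words [1, §II]. It is not needed when $s=\sqrt p$.

In each of the $3s-2$ rounds, a processor exchanges $O(1)$ messages of at most $(n/s)\lceil ks/p\rceil$ words. These exchanges can be arranged in $O(1)$ matchings. The processor also performs $O((n/s)^2\lceil ks/p\rceil)$ operations per round.

**Latency Cost:**
$$S=O(s+\log p).$$

**Bandwidth Cost:**
$$W=O\Big(\frac{n^2}{s^2}+\frac{nks}{p}+n\Big),$$
where the first term is absent for $s=\sqrt p$.

**Flop Cost:**
$$F=O\Big(\frac{n^2k}{p}+\frac{n^2}{s}\Big).$$

The initial layout has $\mu=O(n^2/p)$ and $\nu=n/s$.

## VII. Parameter Tuning

Let $n\ge k/p$ and $\log p\le s\le\min(s_*,\sqrt n)$. Then $nks/p$, $n$ and $\mu$ are all $O(n^2/s^2)$, so Pipe-TRSM has

$$S=O(s),\qquad W+\mu=O(n^2/s^2).$$

Thus (3) is tight up to a constant factor throughout this range. If also $ks\le p$, then (4) is tight as well. The choice $s=s_*$ gives the following.

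**Theorem 2.** *Let $n\ge k/p$, and consider stable algorithms that do not branch on $B$, in the model of Section II.*

1. *Suppose that $W_{\rm MM}\ge n$. Every such algorithm with $W=O(W_{\rm MM})$ and $\mu=O(n^2/s_*^2)$ has $S+1=\Omega(s_*)$. Pipe-TRSM attains*
$$S=O(s_*+\log p),\qquad W=O(W_{\rm MM}),\qquad F=O(n^2k/p).$$
2. *Suppose that $W_{\rm MM}=o(n)$ and $\nu=o(n)$. Then no such algorithm has $W=O(W_{\rm MM})$, whatever its latency.*

*Proof.* Since $s_*^3\le np/k$, we have $W_{\rm MM}\le n^2/s_*^2$. In the first case this gives $s_*\le\sqrt n$ and $\sqrt{W+\mu}=O(n/s_*)$, so (3) yields the lower bound. The upper bounds follow from Section VI, because $W_{\rm MM}\ge n$ means $ks_*\ge p$. The second case follows from (5). ∎

The condition on $\mu$ holds for every even distribution of $L$. It also holds for the layout in [1], which places $L$ on one face of the grid. For $k\le n$ we have $s_*\ge p^{1/3}$, so the term $\log p$ is negligible.

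**Two large dimensions:** For $n>k\sqrt p$, the condition $W_{\rm MM}\ge n$ reads $p\le k^2$. The optimal latency is then $\Theta(\sqrt p)$.

**Three large dimensions:** For $k/p\le n\le k\sqrt p$, the condition reads $p\le k\sqrt n$. The optimal latency is then $\Theta((np/k)^{1/3})$, up to an additive $O(\log p)$.

## VIII. Conclusion

| Method | $S$ | $W$ | Stable |
|---|---|---|---|
| **Two large dimensions,** $p\le k^2$ | | | |
| Recursive [1] | $\sqrt p$ | $\frac{nk}{\sqrt p}\log p$ | yes |
| Selective inversion [1] | $\log^2p+(n/k)^{3/4}p^{-1/8}\log p$ | $\frac{nk}{\sqrt p}$ | no |
| Pipe-TRSM | $\sqrt p$ | $\frac{nk}{\sqrt p}$ | yes |
| Lower bound at this $W$ | $\sqrt p$ | $\frac{nk}{\sqrt p}$ | required |
| **Three large dimensions,** $p\le k\sqrt n$ | | | |
| Recursive [1] | $(np/k)^{2/3}\log p$ | $(n^2k/p)^{2/3}$ | yes |
| Selective inversion [1] | $\log^2p+\sqrt{n/k}\,\log p$ | $(n^2k/p)^{2/3}$ | no |
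| Pipe-TRSM | $(np/k)^{1/3}$ | $(n^2k/p)^{2/3}$ | yes |
| Lower bound at this $W$ | $(np/k)^{1/3}$ | $(n^2k/p)^{2/3}$ | required |

The table lists asymptotic costs for $k\le n$, with those of [1] as stated there. The entries "no" refer to inverted blocks of size at least three. The lower bounds carry the assumptions of Theorem 2.

In the standard rounding model, a stable solver that does not branch on its right hand sides must reproduce the dependency chain of substitution and pay its communication costs. This determines how far the latency of such a solver can be reduced.

We make no claim about algorithms that branch on values computed from $B$, such as a residual test, or about randomized algorithms that are allowed to fail. The bounds also do not cover methods that rely on bit-level properties of floating point numbers, or normwise stable methods that are not scale invariant.
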